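# Jackknife Bernstein intervals: A short proof via pseudo-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Nowozin showed that the jackknife can replace the unknown variance in a Bernstein confidence interval, provided two concentration assumptions hold. Their theorem follows from the assumptions by a union bound, and the difficulty lies in verifying them. We prove the theorem with a stronger asymptotic conclusion, and replace the verification by a short martingale argument based on Tukey's pseudo-values. The only tools are Freedman's inequality and bounded differences. We recover both of their applications in sharper form. For U-statistics, the lower-order term is quadratic in the order of the kernel. For discrete entropy, the leading constant drops from $5/2$ to $\sqrt2$ and the dependence on the number of classes disappears.

**Keywords:** empirical Bernstein bounds, jackknife, pseudo-values, martingales, U-statistics, entropy estimation

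## 1 Introduction

When data are plentiful, choosing among competing models is limited mainly by the cost of scoring them. A racing algorithm [11] saves work by keeping a confidence interval for each score and discarding a candidate once its interval falls below that of another. Intervals that adapt to the observed variance shorten the race, and have been developed for averages [2], [15] and U-statistics [16]. Some scores are of neither type, notably the entropies used to grow decision trees on data streams [5].

Loh and Nowozin [10] proposed the jackknife as a variance estimate for all such scores. Their main theorem converts a Bernstein bound for the statistic and a tail bound for its jackknife variance into an empirical interval. For U-statistics, they obtain these two bounds from Arcones' inequality [1], two variance comparisons, and a combinatorial formula for the jackknife. For entropy, they use the exponential Efron–Stein inequality [3], three auxiliary variance surrogates, and several pages of estimates.

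The closest later work is by Maurer and Pontil [13], who prove an empirical Bernstein inequality for statistics whose mixed second differences are $O(n^{-2})$. Their proof combines Maurer's Bernstein inequality [12], obtained by the entropy method, with concentration for self-bounding functions. It covers U-statistics but not the entropy estimator, whose mixed second differences can be of order $1/n$. Kuzborskij and Szepesvári [9] treat general statistics by martingale methods, but their variance proxy depends on the unknown distribution.

In this paper, we give a short proof of the theorem of [10] together with both of its corollaries. We claim no simplification of the union bound itself, and we reprove that step in full. The simplification is in the remainder, where nearly all of the original proof lies. Our starting point is that the martingale increments of a statistic and its jackknife variance can both be written in terms of the same pseudo-values [18]. We therefore need neither the entropy method nor any prior inequality for U-statistics, and each application reduces to a few deterministic lines.

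Several ingredients are borrowed. Controlling the conditional variance of a martingale by a second concentration inequality is an established technique [19], [8]. Applying bounded differences to the jackknife variance is the idea of [10]. For U-statistics we also use Hoeffding's projection [7], and we apply Bernstein's inequality to squares as in [2].

## 2 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d., with $n\ge2$. Let $Z=f(X_1,\dots,X_n)$ be an integrable statistic, and let $Z_{(i)}$ be its value on the sample with $X_i$ deleted. Bars denote averages over $i$. The jackknife variance and the *pseudo-values* are

$$V_n^J:=\frac{n-1}{n}\sum_{i}\big(Z_{(i)}-\overline Z_{(\cdot)}\big)^2,\qquad T_i:=nZ-(n-1)Z_{(i)}.$$

They are related by

$$S:=\sum_i(T_i-\overline T)^2=n(n-1)V_n^J\le n^2V_n^J. \tag{1}$$

For a sample mean, $T_i=X_i$. We will be interested in two nonlinear cases.

*Example 1 (U-statistics).* For $k<n$ and a kernel $g$, let $Z$ be the average of $g(X_{i_1},\dots,X_{i_k})$ over ordered $k$-tuples of distinct indices.

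*Example 2 (Discrete entropy).* For discrete data, let $Y_y$ count the observations in class $y$, and let $Z=-\sum_y\frac{Y_y}{n}\log\frac{Y_y}{n}$, with $0\log0=0$.

We write $\mathbb E_i$ for integration over $X_{i+1},\dots,X_n$, that is, conditional expectation given $X_1,\dots,X_i$. We use two textbook results, valid for all $c,L>0$.

**Freedman's inequality** ([6]; see [17, Theorem 1.1]). If $d_1,\dots,d_n$ are martingale differences with $|d_i|\le c$, then for each constant $v>0$,

$$\mathbb P\Big(\sum_i d_i\ge\sqrt{2vL}+\tfrac23cL\ \text{ and }\ \sum_i\mathbb E_{i-1}[d_i^2]\le v\Big)\le e^{-L}. \tag{2}$$

**Bounded differences** ([14]; see [4, Theorem 6.2 and Corollary 3.2]). If $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $c$, then

$$\mathbb P\Big(F-\mathbb E[F]\ge c\sqrt{nL/2}\Big)\le e^{-L},\qquad \operatorname{Var}[F]\le \frac{nc^2}{4}. \tag{3}$$

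## 3 Results

We first restate the hypotheses of [10]. The $c_i$ are positive constants, the $f_i(n)$ are nonnegative, and $\delta>0$ ranges over values for which the logarithms are positive. For $u>0$, put

$$w_\delta(u):=c_1\sqrt{\Big(u+\frac{f_1(n)}{u}\log\frac{c_2}{\delta}\Big)\log\frac{c_2}{\delta}}+f_2(n)\log\frac{c_2}{\delta}.$$

**Assumption 1.** For every $\delta$ and every positive constant $u\ge u_n:=\big(\frac n{n-1}\big)^2\mathbb E[V_n^J]+f_0(n)$,
$$\mathbb P\big(|Z-\mathbb E[Z]|\ge w_\delta(u)\big)\le\delta.$$

**Assumption 2.** For every $\delta$,
$$\mathbb P\Big(|V_n^J-\mathbb E[V_n^J]|\ge f_3(n)\sqrt{\log(c_3/\delta)}\Big)\le\delta.$$

**Theorem 1.** *Under Assumptions 1 and 2, the interval $Z\pm w_\delta(\widetilde V)$ contains $\mathbb E[Z]$ with probability at least $1-2\delta$, where*

$$\widetilde V:=\Big(\frac n{n-1}\Big)^2\Big(V_n^J+f_3(n)\sqrt{\log(c_3/\delta)}\Big)+f_0(n).$$

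*Suppose also that $\mathbb E[V_n^J]=\Omega(1/n)$, $f_0,f_3=o(1/n)$, $f_1=o(n^{-2})$, and $f_2=o(n^{-1/2})$. Then $Z\pm c_1\sqrt{V_n^J\log(c_2/\delta)}$ has asymptotic coverage at least $1-\delta$.*

This contains Theorem 1 of [10], whose asymptotic part requires $f_2=o(n^{-2})$ and gives coverage $1-2\delta$. The following deterministic condition will supply both assumptions.

**Definition 1.** *Let $a,b>0$, and let $f$ be symmetric in its arguments at sample sizes $n-1$ and $n$. We call $Z$ **$(a,b)$-stable** if its pseudo-values always lie in a fixed interval $I$ of length $a$, and any two samples differing only in position $j$ have pseudo-values satisfying*

$$\sum_{i\ne j}|T_i-T_i'|\le b.$$

*We call $Z$ **uniformly $(a,b)$-stable** if, in addition, each summand is at most $b/(n-1)$.*

From now on, confidence levels $1-2\delta$ have $0<\delta<1/2$.

**Theorem 2.** *(a) Let $Z$ be $(a,b)$-stable, and put $L=\log(2/\delta)$. With probability at least $1-2\delta$,*

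$$|Z-\mathbb E[Z]|\le\sqrt{2(V_n^J+\epsilon)L}+\frac{2aL}{3n},\qquad \epsilon:=\frac{a^2+2ab(2+\log n)}{n^{3/2}}\sqrt{\frac L2}+\frac{(a+b)^2}{4n^2}.$$

*Moreover, Assumptions 1 and 2 hold with $(c_1,c_2,c_3)=(2,3,2)$ and*

$$f_0=\frac{(a+b)^2}{4n^2},\quad f_1=\frac{a^2b^2(1+\log n)^2}{4n^3},\quad f_2=\frac{2a}{3n},\quad f_3=\frac{a^2+2ab}{(n-1)\sqrt{2n}}.$$

*(b) Let $Z$ be uniformly $(a,b)$-stable, and put $L=\log(4/\delta)$. With probability at least $1-2\delta$,*

$$|Z-\mathbb E[Z]|\le\sqrt{2V_n^JL}+\frac{(4a+7b)L}{n}.$$

Part (b) is a pseudo-value version of the inequality of Maurer and Pontil [13], who do not require symmetry. Our contribution to that part is the proof. It yields the first application.

**Corollary 1.** *For a U-statistic of order $k<n$ with $|g|\le B$, the following is a $1-2\delta$ confidence interval for $\mathbb E[Z]$:*

$$Z\pm\left(\sqrt{2V_n^J\log\frac4\delta}+\frac{(28k^2-12k)B}{n}\log\frac4\delta\right).$$

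*Remark 1.* Corollary 1 of [10] has a larger square-root term, followed by $\frac{b_k}{n}\log\frac4\delta$ with $b_k=2^{k+3}k^k+\frac2{3k}$. Since $b_1>16$ and $b_k>32k^2$ for $k\ge2$, our result implies theirs for $B\le1$. It implies theirs for all $B$ once $b_k$ is replaced by $Bb_k$.

Some such correction is necessary. Take $k=1$, $g(x)=Bx$, and $X_i\sim\mathrm{Bernoulli}(1/n)$. With probability at least $1/4$, we have $Z=V_n^J=0$. The half-width printed in [10] is then $O(\sqrt B)$ as $B\to\infty$, whereas $\mathbb E[Z]=B/n$.

Part (a) yields the second application.

**Corollary 2.** *For the entropy estimator on any finite or countable set of classes, and $L=\log(2/\delta)$, the following is a $1-2\delta$ confidence interval for $\mathbb E[Z]$:*

$$Z\pm\left(\sqrt{2\Big(V_n^J+\frac{19(1+\log n)^2\sqrt L}{n^{3/2}}\Big)L}+\frac{2(1+\log n)L}{3n}\right).$$

*Remark 2.* This implies Corollary 2 of [10] for every $n$, $\delta$, and number of classes. Put $a=1+\log n$ and $\eta=a^2\sqrt L/n^{3/2}$. Their half-width $w$ satisfies $w^2=\frac{25}4(\widetilde V+f_1L/\widetilde V)L$, where their parameters obey $\widetilde V>V_n^J$ and $f_1\ge(16a^2)^2/n^3$. Splitting $\frac{25}{4}\widetilde V=4\widetilde V+\frac94\widetilde V$ and using AM–GM gives

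$$w^2\ge\big(4\widetilde V+\tfrac{15}2\sqrt{f_1L}\big)L\ge(4V_n^J+120\eta)L.$$

If $L\le n$, then $(aL/n)^2\le\eta L$. By $(x+y)^2\le2x^2+2y^2$, our squared half-width is then at most $(4V_n^J+77\eta)L\le w^2$. If $L>n$, then $w>a$, and their interval always covers $\mathbb E[Z]$ because $0\le Z\le\log n$.

## 4 Proofs

We begin with Theorem 1. We then derive both parts of Theorem 2 from a common lemma, and finish by computing the pseudo-values in the two examples.

### 4.1 Proof of Theorem 1

The function $w_\delta$ need not be monotone, so we use its infimum $w_*$ over positive $u\ge u_n$. Applying Assumption 1 along a minimizing sequence gives $\mathbb P(|Z-\mathbb E[Z]|>w_*)\le\delta$. By Assumption 2, with probability at least $1-\delta$ we have $\widetilde V>u_n$, and hence $w_\delta(\widetilde V)\ge w_*$. A union bound proves the first claim.

For the second, put $m_n=\mathbb E[V_n^J]$ and fix $\delta'\in(\delta,c_2)$. The rate conditions give $u_n/m_n\to1$ and

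$$w_{\delta'}(u_n)/\sqrt{m_n}\to c_1\sqrt{\log(c_2/\delta')}<c_1\sqrt{\log(c_2/\delta)}.$$

Assumption 2 gives $V_n^J/m_n\to1$ in probability. The proposed half-width therefore exceeds $w_{\delta'}(u_n)$ with probability tending to one. By Assumption 1, the asymptotic coverage is at least $1-\delta'$. Let $\delta'\downarrow\delta$. ∎

### 4.2 Proof of Theorem 2

By symmetry, the pseudo-values have a common mean. Define

$$t_i:=T_i-\mathbb E[T_1],\qquad W:=\sum_i\mathbb E_{i-1}[t_i^2],$$

and note that $|t_i|\le a$.

**Lemma 1.** *For all constants $v,L>0$,*

$$\mathbb P\Big(n|Z-\mathbb E[Z]|\ge\sqrt{2vL}+\tfrac23aL\ \text{ and }\ W\le v\Big)\le2e^{-L}.$$

*Proof.* The difference $nZ-T_i=(n-1)Z_{(i)}$ does not depend on $X_i$. The martingale differences of $nZ$ are therefore

$$d_i:=\mathbb E_i[nZ]-\mathbb E_{i-1}[nZ]=\mathbb E_i[t_i]-\mathbb E_{i-1}[t_i].$$

The last two terms lie in a common interval of length $a$, so $|d_i|\le a$. Also $\mathbb E_{i-1}[d_i^2]\le\mathbb E_{i-1}[(\mathbb E_i[t_i])^2]\le\mathbb E_{i-1}[t_i^2]$. Apply (2) to $d_i$ and to $-d_i$. ∎

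In each part, it remains to find a constant $v$ that, with high probability, is at least $W$ and not much larger than $S$.

**Part (a).** We show that $W$ and $S$ have nearly equal means and that both have bounded differences.

Changing one observation moves $\overline T$ by at most $(a+b)/n$. Since $\sum_it_i^2=S+n\bar t^{\,2}$, the variance bound in (3) gives

$$\mathbb E[W]=\mathbb E[S]+n\operatorname{Var}[\overline T]\le\mathbb E[S]+\tfrac14(a+b)^2. \tag{4}$$

Next, $S=\min_{c\in I}\sum_i(T_i-c)^2$. For fixed $c\in I$, changing $X_j$ moves the $j$th summand by at most $a^2$, and each other summand by at most $2a|T_i-T_i'|$. Thus $S$ has differences at most $a^2+2ab$.

In $W$, changing $X_j$ affects only the terms with $i>j$, each by at most $2a\,\mathbb E_{i-1}|T_i-T_i'|$. With the first $i-1$ entries of both samples fixed, the variables $|T_m-T_m'|$ for $m=i,\dots,n$ are identically distributed by symmetry, and their sum is at most $b$. Hence

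$$\mathbb E_{i-1}|T_i-T_i'|\le\frac b{n-i+1}.$$

Summing over $i$ shows that $W$ has differences at most $2ab(1+\log n)$.

By (3), each of the inequalities

$$W\le v:=\mathbb E[W]+2ab(1+\log n)\sqrt{nL/2},\qquad \mathbb E[S]\le S+(a^2+2ab)\sqrt{nL/2}$$

fails with probability at most $e^{-L}$. When both hold, (1) and (4) give $v\le n^2(V_n^J+\epsilon)$. Lemma 1 now gives the stated bound, with failure probability at most $4e^{-L}=2\delta$.

The same estimates yield the two assumptions. Assumption 2 is (3) applied to $\pm S$. For Assumption 1, take $L=\log(3/\delta)$ and $u\ge u_n$. Then $\mathbb E[W]\le n^2u$ by (1) and (4), so

$$v/n^2\le u+\sqrt{8f_1L}\le2(u+f_1L/u).$$

Lemma 1 and $\mathbb P(W>v)\le e^{-L}$ give Assumption 1.

**Part (b).** We compare the pseudo-values with independent variables. Put

$$\tau_i:=\mathbb E[t_i\mid X_i],\qquad R_i:=t_i-\tau_i,\qquad G:=\sum_i\big(R_i^2+\mathbb E_{i-1}[R_i^2]\big).$$

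The $\tau_i$ are i.i.d., centered, and lie in an interval of length $a$. Let $s:=\sqrt{n\mathbb E[\tau_1^2]}$ and $S_\tau:=\sum_i(\tau_i-\bar\tau)^2$. The triangle inequality in $L^2$ gives

$$\sqrt W\le s+\sqrt G,\qquad \sqrt{S_\tau}\le\sqrt S+\sqrt G. \tag{5}$$

We first bound $G$. Given $X_i$, the variable $R_i$ is a centered function of $n-1$ observations, with differences at most $b/(n-1)$. By (3) and $2(n-1)\ge n$, we have $\mathbb P(|R_i|\ge x)\le2e^{-nx^2/b^2}$. Therefore

$$\mathbb E\big[e^{nR_i^2/(3b^2)}\big]\le1+\int_1^\infty2y^{-3}\,dy=2.$$

Now $G/(6b^2)$ is the average of the $2n$ variables $nR_i^2/(3b^2)$ and $\mathbb E_{i-1}[nR_i^2/(3b^2)]$. Jensen's inequality gives $\mathbb E[e^{G/(6b^2)}]\le2$. Hence, outside an event of probability $2e^{-L}$,

$$G\le6b^2L. \tag{6}$$

We next bound $s$, which we may assume is positive. The independent centered variables $s^2/n-\tau_i^2$ are bounded by $a^2$ in absolute value and have total variance at most $a^2s^2$. Apply (2) to their sum and (3) to $\pm\bar\tau$. Outside an event of probability $3e^{-L}$,

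$$s^2\le S_\tau+n\bar\tau^2+as\sqrt{2L}+\tfrac23a^2L,\qquad n\bar\tau^2\le\tfrac12a^2L.$$

Completing the square gives $(s-a\sqrt{L/2})^2\le S_\tau+\frac53a^2L$. Since $\sqrt{1/2}+\sqrt{5/3}<2$,

$$s\le\sqrt{S_\tau}+2a\sqrt L. \tag{7}$$

Take $v:=(s+b\sqrt{6L})^2$. When (6) and (7) hold, (5) gives

$$\sqrt W\le\sqrt v\le\sqrt S+(2a+2\sqrt6\,b)\sqrt L.$$

By Lemma 1, outside an event of total probability at most $7e^{-L}<2\delta$,

$$n|Z-\mathbb E[Z]|\le\sqrt{2SL}+\big((2\sqrt2+\tfrac23)a+4\sqrt3\,b\big)L\le\sqrt{2SL}+(4a+7b)L.$$

Divide by $n$ and use (1). ∎

### 4.3 Proof of Corollary 1

We may assume $B>0$. Let $A_i$ be the average of $g$ over the tuples containing $i$. These form a fraction $k/n$ of all tuples, so $nZ=kA_i+(n-k)Z_{(i)}$ and

$$T_i=kA_i-(k-1)Z_{(i)}.$$

In particular, $|T_i|\le(2k-1)B$. An index $j\ne i$ occurs in a fraction $\frac{k-1}{n-1}$ of the tuples defining $A_i$, and in a fraction $\frac k{n-1}$ of those defining $Z_{(i)}$. Changing $X_j$ therefore moves $T_i$ by at most $4k(k-1)B/(n-1)$.

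It follows that $Z$ is uniformly stable with $a=2(2k-1)B$ and $b=(2k-1)^2B$. Since $4a+7b=(28k^2-12k-1)B$, Theorem 2(b) gives the result. ∎

### 4.4 Proof of Corollary 2

Let $\psi(m):=m\log m-(m-1)\log(m-1)$ for $m\ge1$. From $nZ=n\log n-\sum_yY_y\log Y_y$, we obtain

$$T_i=\psi(n)-\psi(Y_{X_i}).$$

By convexity of $x\log x$, the function $\psi$ increases from $\psi(1)=0$ to $\psi(n)\le1+\log n$. Hence $T_i\in[0,1+\log n]$. Using $\log(1+x)\le x$, we also have

$$\psi(m+1)-\psi(m)=(m+1)\log\Big(1+\frac1m\Big)+(m-1)\log\Big(1-\frac1m\Big)\le\frac2m.$$

Changing $X_j$ affects only the class it leaves and the class it enters. If one of these has $m\ge1$ other members, their pseudo-values move by at most $2/m$ each, and so by at most $2$ in total. Thus $Z$ is stable with $a=1+\log n$ and $b=4$.

Since $a,L\ge1$, Theorem 2(a) applies with

$$\epsilon=\frac{9a^2+8a}{n^{3/2}}\sqrt{\frac L2}+\frac{(a+4)^2}{4n^2}\le\Big(\frac{17}{\sqrt2}+\frac{25}4\Big)\frac{a^2\sqrt L}{n^{3/2}}\le\frac{19a^2\sqrt L}{n^{3/2}}.\qquad∎$$

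*Remark 3.* In both examples $a,b=O(\log n)$ when the kernel is fixed, so the functions in Theorem 2(a) satisfy the rate conditions of Theorem 1. If $\mathbb E[V_n^J]=\Omega(1/n)$, the argument with $\delta'\downarrow\delta$ from Section 4.1 also applies to the two corollaries. It gives asymptotic coverage at least $1-2\delta$ with half-width $\sqrt{2V_n^J\log(4/\delta)}$ for U-statistics and $\sqrt{2V_n^J\log(2/\delta)}$ for entropy.

## 5 Conclusion

Pseudo-values link the martingale variance of a statistic directly to its jackknife variance. This link gives the Loh–Nowozin intervals for U-statistics and discrete entropy from two classical inequalities, with better constants. To obtain such an interval for another symmetric score, it suffices to bound the range of its pseudo-values and their total movement when one observation changes.

## References

1. Arcones, M.: A Bernstein-type inequality for U-statistics and U-processes. Statistics and Probability Letters 22:3, 239–247 (1995)
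2. Audibert, J.-Y., Munos, R., Szepesvári, C.: Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science 410:19, 1876–1902 (2009)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities using the entropy method. Annals of Probability 31:3, 1583–1614 (2003)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
5. Domingos, P., Hulten, G.: Mining high-speed data streams. KDD, pp. 71–80 (2000)
6. Freedman, D.A.: On tail probabilities for martingales. Annals of Probability 3:1, 100–118 (1975)
7. Hoeffding, W.: A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19:3, 293–325 (1948)
8. Houdré, C., Reynaud-Bouret, P.: Exponential inequalities, with constants, for U-statistics of order two. Stochastic Inequalities and Applications, pp. 55–69. Birkhäuser (2003)
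9. Kuzborskij, I., Szepesvári, C.: Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931 (2019)
10. Loh, P.-L., Nowozin, S.: Faster Hoeffding racing: Bernstein races via jackknife estimates. Algorithmic Learning Theory (2013). doi:10.1007/978-3-642-40935-6_15
11. Maron, O., Moore, A.W.: Hoeffding races: Accelerating model selection search for classification and function approximation. NIPS, pp. 59–66 (1993)
12. Maurer, A.: A Bernstein-type inequality for functions of bounded interaction. Bernoulli 25:2, 1451–1471 (2019). arXiv:1701.06191
13. Maurer, A., Pontil, M.: Empirical bounds for functions with weak interactions. COLT (2018). arXiv:1803.03934
14. McDiarmid, C.: On the method of bounded differences. Surveys in Combinatorics 141, 148–188 (1989)
15. Mnih, V., Szepesvári, C., Audibert, J.-Y.: Empirical Bernstein stopping. ICML, pp. 672–679 (2008)
16. Peel, T., Anthoine, S., Ralaivola, L.: Empirical Bernstein inequalities for U-statistics. NIPS 23, 1903–1911 (2010)
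17. Tropp, J.A.: Freedman's inequality for matrix martingales. Electronic Communications in Probability 16, 262–270 (2011). arXiv:1101.3039
18. Tukey, J.W.: Bias and confidence in not-quite large samples (abstract). Annals of Mathematical Statistics 29, 614 (1958)
19. Vu, V.H.: Concentration of non-Lipschitz functions and applications. Random Structures and Algorithms 20:3, 262–316 (2002)
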